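# THE PRICE OF OPTIMAL SMOOTHING FOR GAUSSIAN KERNEL DENSITY ESTIMATES: SHARP EXPONENTS IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

### 1.1. The relative inefficiency of a density estimate.

Let $X_1,\dots,X_n$ be independent observations from a square integrable density $f$ on $\mathbb R^d$, and let $L(g)=\|g-f\|^2$ be the integrated square error of an estimate $g$. Write $K_H$ for the normal density with mean zero and covariance $H$, and
$$\hat f_H(x)=\frac1n\sum_{i=1}^nK_H(x-X_i).$$
Someone who knew $f$ could choose the $H$ that is best for the sample in hand. Wahba [19] judged her cross-validated series estimate by this standard. For the present family her *relative inefficiency* is
$$I(g)=L(g)\big/\min_H L(\hat f_H).\tag{1.1}$$
She observed values between 1.0 and 1.1. We ask how small a value can be *guaranteed*, by any estimate whatever, when nothing is known about $f$.

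Her paper also contains a clue. It treats density estimation as the smoothing of a curve observed with Gaussian noise. In that problem the smoother is the posterior mean for a Gaussian prior. The posterior is symmetric, so no estimate can beat the smoother with probability above $1/2$ at every curve. For densities she called the corresponding prior "phoney", because its sample functions can be negative. The answer to our question depends on how closely a genuine prior can imitate the phoney one.

### 1.2. Earlier work.

Least squares cross-validation is due to Rudemo [17] and Bowman [4]. Stone [18] proved that its inefficiency tends to one at each bounded density. For smooth densities on the line, Hall and Marron [13] showed that it misses the best bandwidth by a relative error of order $n^{-1/10}$, and that no bandwidth selector improves this rate. The corresponding value of $I-1$ has order $n^{-1/5}$. See also Hall and Johnstone [12].

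Oracle inequalities for selection and aggregation appear in Rigollet and Tsybakov [16], Goldenshluger and Lepski [11], and Lacour, Massart and Rivoirard [14]. Their remainders are positive and depend on a bound for $f$. Bellec and Yang [2] obtain bounded regret in Gaussian curve smoothing.

The linear Bayes view of density estimation goes back to Whittle [21]. Obstacles to a fully Bayesian view were found by West [20] and, for Poisson means, by Brown and Farrell [5]. Cline [6] characterized the kernels that are admissible among kernel estimates, and the Gaussian kernel is one of them.

### 1.3. The price of optimal smoothing in each dimension.

Fix $\alpha>0$ and $q\ge2$. Throughout, $H$ ranges over the set $\mathcal H_n$ of symmetric matrices with eigenvalues in $[n^{-\alpha},n^{\alpha}]$. Our unit of error is
$$V_H=n^{-1}(\det H)^{-1/2},$$
a constant multiple of the usual integrated variance term. Call a real number $r$ *attainable* if some estimate $g$ satisfies
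$$P_f\{L(g)\le L(\hat f_H)+rV_H\ \text{ for all }H\in\mathcal H_n\}\ge1-n^{-q}\tag{1.2}$$
for **every** square integrable density $f$. Let $r_n$ be the infimum of the attainable numbers. We prove that, as $n\to\infty$,
$$r_n=\begin{cases}\ \ \ n^{-1/4+o(1)},&d=1,\\ \ \ \ n^{-1/2+o(1)},&d=2,\\ -\,n^{-2/(d+2)+o(1)},&d\ge3.\end{cases}\tag{1.3}$$

At this level of confidence, then, the best guaranteed inefficiency is $1+n^{-1/4+o(1)}$ on the line and $1+n^{-1/2+o(1)}$ in the plane. In three or more dimensions the price is negative. One estimate beats every $\hat f_H$, $H\in\mathcal H_n$, even when the whole matrix is chosen with knowledge of both $f$ and the sample, and (1.3) gives the exponent of the largest possible margin. No smoothness or boundedness of $f$ is assumed.

The exponents have a heuristic explanation. Let $f$ be spread over $\Lambda$ bandwidths in each direction. In units of $V_H$, ignorance of the best $H$ costs about $\Lambda^{-d}$. Removing the smooth part of the bias gains about $n\Lambda^{-d-4}$. There is a second gain, of about $\Lambda^d/n$, because no prior has the third moments that would make $\hat f_H$ a posterior mean. For $d\le2$ the cost is as large as both gains at $\Lambda=n^{1/4}$. For $d\ge3$ it never is, and the total gain is smallest at $\Lambda^{d+2}=n$.

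In Section 2 we bound the cost at an arbitrary density, using the $Q$-aggregation method of Dai, Rigollet and Zhang [7] and Bellec [1]. In Section 3 we collect both gains by projecting on a confidence set. Multiscale sets of this kind are familiar from Nemirovski [15]; the main new ingredient is a test based on third moments. In Section 4 we construct a genuine prior and prove the lower bounds. Section 5 lists some open questions.

## 2. Cross-Validation at an Arbitrary Density.

### 2.1. Notation and noise bounds.

Constants, including those implied by $\lesssim$, do not depend on $n$, $f$ or $H$, and $n$ is always large. An event holds *with high probability* (w.h.p.) if its complement has probability $O(n^{-k})$ for every $k$, uniformly in $f$ and $H$. Following [8], we write $Y\prec Z$, or $Y=O_\prec(Z)$, if $|Y|\le n^\eta Z$ w.h.p. for every $\eta>0$. Polynomially many such bounds hold simultaneously. By a diagonal argument, $n^\eta$ may be replaced by one sequence $n^{o(1)}$.

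Let $X_1',\dots,X_n'$ be a second sample, and let $Z^{(i)}$ be the statistic $Z$ with $X_i$ replaced by $X_i'$. Theorem 2 of [3] gives, for $k\ge2$,
$$E|Z-EZ|^k\le C_k\,E\Big[\sum_i(Z-Z^{(i)})^2\Big]^{k/2}.$$
Hence, for nonrandom $z>0$,
$$|Z|\le n^Cz\ \text{ and }\ \sum_i(Z-Z^{(i)})^2\prec z^2\quad\text{imply}\quad Z-EZ\prec z.\tag{2.1}$$
The first condition will always be evident.

Let $\mu$ be the empirical measure. Split the sample into three nearly equal blocks, of sizes $n_1,n_2,n_3$ and with empirical measures $\mu_1,\mu_2,\mu_3$. Put $\nu=\mu-f$ and $\nu_k=\mu_k-f$. The Fourier transform of $v$ is $\tilde v$, and $a_H=\tilde K_H$. Define
$$M_H=\|K_H*f\|_\infty+V_H,\qquad \varepsilon_H^2=M_H/n .$$
A linear change of coordinates multiplies $L$, $V_H$, $M_H$ and $\varepsilon_H^2$ by the same factor, so any one matrix may be taken to be the identity. We then drop the subscript and write
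$$p=\|K*f\|_\infty,\qquad M=p+1/n,\qquad Q=\|K*f\|^2+1/n .$$
The number $p$ is comparable to the largest probability of a unit cube.

Finally, let $\vartheta(x)=(1+|x|)^{-d-1}$, $\vartheta_i=\vartheta(\cdot-X_i)+\vartheta(\cdot-X_i')$ and $F=\vartheta*f$. Since $\vartheta\lesssim\vartheta*K$, we have $\|F\|_\infty\lesssim M$ and $\|F\|^2\lesssim Q$.

**Lemma 1.** Let $A$ be a fixed Lipschitz function with $|A|+|\nabla A|\lesssim\vartheta$. Then
$$\|A*\nu\|\prec n^{-1/2},\qquad\|A*\nu\|_\infty\prec\varepsilon,\qquad\|A*\nu\|_4^4\prec Q/n^2,$$
and the same holds for each $\nu_k$. Also $\|\sum_i\vartheta_i\|_\infty\prec nM$. The ratios $\|\hat f\|_\infty/M$ and $\|\hat f\|^2/Q$, and their reciprocals, are $\prec1$.

Proof: The first bound follows from $E\|A*\nu\|^2\le\|A\|^2/n$ and (2.1), since one observation changes the norm by $O(1/n)$.

Rosenthal's inequality gives $E|A*\nu(x)|^k\lesssim(F(x)/n)^{k/2}+F(x)n^{1-k}$ for $k\ge2$, and likewise for $\nabla A$. The function $F$ varies by a bounded factor on a unit cube. For $k>d$, apply Sobolev's inequality on each lattice cube and add:
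$$E\sup_x\frac{|A*\nu(x)|^k}{((F(x)+1/n)/n)^{k/2}}\le C_k\int nF\le C_k'n .$$
As $k$ is arbitrary, $|A*\nu|^2\prec(F+1/n)/n$ uniformly in $x$. This gives the second bound. Splitting according to whether $F\ge1/n$ gives
$$\|A*\nu\|_4^4\prec n^{-2}\|F\|^2+n^{-2}\|A*\nu\|^2\prec Q/n^2 .$$
For the remaining claims take $A=\vartheta$ and $A=K$, and note that $\|\hat f\|_\infty$ and $\|\hat f\|^2$ are always $\gtrsim1/n$. ∎

### 2.2. The comparison of two estimates.

Let $U(W)=\sum_{i\ne j}W(X_i-X_j)/(n(n-1))$.

**Lemma 2.** Let $W,W_0$ be real even functions whose transforms are bounded in modulus by $\min(1,a_H+a_{H'})$. Put
$$u=W*\mu-W_0*f,\qquad\sigma^2=\|(W-W_0)*f\|^2+\|W\|^2/n,\qquad e=\max(\varepsilon_H,\varepsilon_{H'}).$$
Then $\|u\|-\sigma\prec e$. If $W_0=0$, then also $U(W)-\langle u,f\rangle\prec e(\|u\|+e)$.

Proof: We first show that, simultaneously for all $v$ with $|\tilde v|\le2(a_H+a_{H'})$,
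$$\sum_i[v(X_i)^2+v(X_i')^2]+\|v\|_\infty^2\prec n^2e^2(\|v\|^2+e^2).\tag{2.2}$$
Split $\tilde v$ according to which of $a_H,a_{H'}$ is larger, and change coordinates for each piece. We may then suppose that $|\tilde v|\le4a$. The frequencies above $\log n$ contribute less than any power of $1/n$ to $\|v\|_\infty$. The remaining part $v_0$ is reproduced by convolution with a Schwartz function of width $1/\log n$, so $v_0^2\lesssim(\log n)^d\,\vartheta*v_0^2$. Now (2.2) follows from Lemma 1 and $nM=n^2\varepsilon^2\ge1$.

Next, $E\|u\|^2=\sigma^2-\|W*f\|^2/n=\sigma^2+O(e^2)$. One observation changes $\|u\|$ by at most $2\|W\|/n$, so $\|u\|\prec\sigma+e$. Replacing $X_i$ changes $\|u\|^2$ by at most
$$\frac2n\big(|W*u(X_i)|+|W*u(X_i')|\big)+\frac{4\|W\|^2}{n^2}.$$
By (2.2) and $\|W\|^2\lesssim n^2e^2$, the sum of the squared changes is $\prec e^2(\sigma+e)^2$. Thus $\|u\|^2-\sigma^2\prec e(\sigma+e)$, which proves the first claim.

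If $W_0=0$, the statistic $U(W)-\langle u,f\rangle$ has mean zero. Its change is at most a constant times
$$\frac1n\sum_{x=X_i,X_i'}\big(|u(x)|+|W*f(x)|\big)+\frac{\|W\|_\infty}{n^2}.$$
By (2.2) and (2.1) the statistic is $\prec e(\sigma+e)\prec e(\|u\|+e)$. ∎

We also need a lower bound for $\sigma$. Let $H'$ be the identity. Suppose that $\|W\|\gtrsim1$ and that
$$\operatorname{vol}\{|\omega|\le1:|\tilde W-\tilde W_0|\le t\}\lesssim t^{1/2},\qquad t>0.\tag{2.3}$$
Esseen's inequality [9] bounds the probability of any unit cube by $C\int_{|\omega|\le1}|\tilde f|$. So $p\lesssim t^{1/2}+t^{-1}\|(W-W_0)*f\|$. Taking $t$ to be a small multiple of $p^2$ gives
$$\sigma^2\gtrsim p^6+1/n\gtrsim n^{1/6}\varepsilon_{H'}^2 .\tag{2.4}$$
The last step is checked separately for $p\le n^{-1/6}$ and $p>n^{-1/6}$.

### 2.3. A cross-validated mixture.

The derivatives in $H$ of $\|\hat f_H\|^2-2\langle\hat f_H,f\rangle$ are bounded on $\mathcal H_n$ by a power of $n$, whatever the sample and the density. Hence there is a fixed set $\mathcal N\subset\mathcal H_n$, with at most $n^C$ elements, such that each $H\in\mathcal H_n$ has a neighbor $H'\in\mathcal N$ with
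$$|L(\hat f_H)-L(\hat f_{H'})|+|V_H-V_{H'}|\le V_H/n.\tag{2.5}$$
Index $\mathcal N$ by $j$ and put
$$\hat L_j=\|\hat f_j\|^2-2U(K_j),\qquad d_{jk}=\|\hat f_j-\hat f_k\|^2 .$$
Let $\theta$ be a probability vector minimizing $\sum_j\theta_j\hat L_j-\frac14\sum_{j,k}\theta_j\theta_kd_{jk}$, and set $\bar f=\sum_j\theta_j\hat f_j$.

**Lemma 3.** Simultaneously for all $H\in\mathcal N$,
$$L(\bar f)+\tfrac14\|\bar f-\hat f_H\|^2\le L(\hat f_H)+O_\prec(\varepsilon_H^2).$$

Proof: We have $L(\bar f)=\sum_j\theta_jL(\hat f_j)-\frac12\sum_{i,j}\theta_i\theta_jd_{ij}$. The derivative of the criterion at $\theta$ toward the $k$th vertex is nonnegative. Together these facts give
$$L(\bar f)-L(\hat f_k)\le\sum_j\theta_j(\xi_{jk}-\tfrac12d_{jk}),\qquad\xi_{jk}=2\big[U(K_j-K_k)-\langle\hat f_j-\hat f_k,f\rangle\big].$$
Since $\sum_j\theta_jd_{jk}\ge\|\bar f-\hat f_k\|^2$, it suffices to show that $\xi_{jk}\le\frac14d_{jk}+O_\prec(\varepsilon_k^2)$. This follows from Lemma 2 if $\varepsilon_j\le C\varepsilon_k$.

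Otherwise take coordinates in which $H_j$ is the identity. If $C$ is large, $H_k$ must have an eigenvalue outside $(1/2,3/2)$. On the unit ball,
$$|a_{H_j}-a_{H_k}|\gtrsim\min\big(1,\big|\omega^{T}H_k\omega-|\omega|^2\big|\big).$$
Integrating first along the corresponding eigenvector proves (2.3) for $W=K_j-K_k$, $W_0=0$, and (2.3) implies $\|W\|\gtrsim1$. By (2.4) and Lemma 2, $d_{jk}\gtrsim n^{1/6}\varepsilon_j^2$ w.h.p., and then $\xi_{jk}\le\frac14d_{jk}$ w.h.p. ∎

## 3. Testing the Kernel Estimates against the Data.

### 3.1. The density estimate.

A *band filter* is a fixed real even function whose transform is smooth, has compact support, and vanishes near the origin. Let $\beta=a/(1-a)$. For a band filter $A$, let $A^+$ be the band filter with transform $\beta\tilde A$, and let $A^\circ=A+A^+$. Then
$$A^\circ*(\hat f-f)=A^+*\nu-A*f.\tag{3.1}$$

Choose band filters $A_1,A_2,A_3$ whose transforms are positive on the shells $6<|\omega|<7$, $4<|\omega|<5$ and $2<|\omega|<3$ respectively, and zero elsewhere. The pointwise product of filters belonging to different shells is again a band filter. Define
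$$B_0=A_2A_3^+-A_3A_2^+,\qquad B=A_1*B_0+A_2*(A_1A_3^+)-A_3*(A_1A_2^+).$$
For $b>0$ put $w=b\tanh(A_1*\mu_1/b)$ and
$$\psi_b=A_3^\circ*\big(w\,(A_2*\mu_2)\big)-A_2^\circ*\big(w\,(A_3*\mu_2)\big)+n^{-1}B^\circ*\mu_2 .$$

Write $K^j$ for the $j$-fold convolution of $K$, and $\hat\varepsilon^2=\|\hat f\|_\infty/n$. Let $\mathcal C$ be the set of $g\in\mathcal L_2$ that satisfy, for every $H\in\mathcal N$ and in the coordinates $H^{-1/2}x$,
$$\|K^j*(g-\mu)\|\le\ell j^{-d/4}n^{-1/2},\qquad\|K^j*(g-\mu)\|_\infty\le\ell j^{-d/4}\hat\varepsilon\qquad(1\le j\le n),\tag{3.2}$$
$$\|K*(g-\mu)\|_4\le\ell\,(\|\hat f\|/n)^{1/2},\tag{3.3}$$
$$\Big|\int\psi_b\,d(g-\mu_3)\Big|\le\ell\hat\varepsilon\|\psi_b\|\qquad(b=2^{-k}\in[1/n,1]).\tag{3.4}$$
This set is closed and convex.

There is a sequence $\ell=n^{o(1)}$, depending only on $d$ and $\alpha$, for which $f\in\mathcal C$ w.h.p. For (3.2) and (3.3) this is Lemma 1, applied at bandwidth $\sqrt j$. For (3.4), note that $\psi_b$ is independent of the third block and has its transform in a fixed ball. Thus $\psi_b^2\lesssim\vartheta*\psi_b^2$, so $\int\psi_b^2f\lesssim M\|\psi_b\|^2$ and $\|\psi_b\|_\infty\lesssim\|\psi_b\|$, and Bernstein's inequality applies. We fix such an $\ell$.

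**Definition of $f^*$:** The estimate $f^*$ is the $\mathcal L_2$ projection of $\bar f$ on $\mathcal C$, or $\bar f$ itself if $\mathcal C$ is empty.

Let $\tau_H$ be the distance from $\hat f_H$ to $\mathcal C$. If $f\in\mathcal C$, the projection reduces the loss by at least $(\tau_H-\|\bar f-\hat f_H\|)_+^2$. Since $x^2/4+(\tau-x)_+^2\ge\tau^2/5$, Lemma 3 gives
$$L(f^*)\le L(\hat f_H)+O_\prec(\varepsilon_H^2)-\tau_H^2/5,\qquad H\in\mathcal N.\tag{3.5}$$
It remains to bound $\tau_H$ from below. We take $H$ to be the identity and fix $0<\eta<1/100$.

### 3.2. The gain from the bias.

Put $D=f-K*f$. Suppose that $f\in\mathcal C$, and let $g$ be the point of $\mathcal C$ nearest to $\hat f$. Then
$$K^j*D=N_j+K^j*(g-\hat f),\qquad N_j=K^j*(f-g)+K*K^j*\nu.\tag{3.6}$$
Here $\|g-\hat f\|=\tau$. In each of the norms in (3.2) and (3.3), $N_j$ is at most three times the corresponding right hand side. We also have
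$$K*f=K^{T+1}*f+\sum_{j=1}^TK^j*D.\tag{3.7}$$

**Lemma 4.** Let $d'=\min(d,4)$ and $p\ge n^{-d'/4+\eta}$. Then $p^{1/2+2/d'}\prec\tau$, and $\tau\ge n^{\eta/3}\varepsilon$ w.h.p.

Proof: By (3.6), $\|K^j*D\|_\infty\prec j^{-d'/4}(\tau+\varepsilon)$. Take $T=\lceil Cp^{-2/d'}\rceil\le n$, with $C$ so large that $\|K^{T+1}\|_\infty\le p/2$. Then (3.7) gives $p\prec T^{1-d'/4}(\tau+\varepsilon)$, that is, $p^{1/2+2/d'}\prec\tau+\varepsilon$. The hypothesis implies $p^{1/2+2/d'}\gtrsim n^{\eta/2}\varepsilon$, and both claims follow. ∎

### 3.3. The gain from third moments.

**Lemma 5.** Let $d\ge3$, $\Lambda=n^{1/(d+2)}$ and $\tau_0=n^{-1/2-\eta}/\Lambda$. Then $\tau>\tau_0$ w.h.p.

Proof: *Step 1. Reduction to densities with little fine structure.* If $p\ge\frac12n^{-1/2}$, Lemma 4 gives $n^{-7/12}\prec\tau$ for $d=3$ and $n^{-1/2}\prec\tau$ for $d\ge4$, which suffices. So assume that
$$M\le n^{-1/2},\qquad\varepsilon\le n^{-3/4}.\tag{3.8}$$

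Consider the event of high probability on which $f\in\mathcal C$ and $\|\hat f\|^2\le n^{o(1)}Q$. If $\tau>\tau_0$ throughout this event, we are done. Otherwise we may evaluate (3.6) at one outcome with $\tau\le\tau_0$, and obtain nonrandom information about $f$. With $T=\lceil\Lambda^2\rceil$, (3.7) gives
$$\|K*f\|\prec T^{-d/4}+T\tau_0+n^{-1/2}\sum_{j\le T}j^{-3/4}\lesssim\Lambda n^{-1/2}.$$
Hence $Q\prec\Lambda^2/n$. For any band filter $A$, the function $A*f$ is the convolution of $K*D$ with another band filter. So (3.6) with $j=1$ gives
$$\|A*f\|\prec n^{-1/2},\qquad A*f=u'+u'',\quad\|u'\|_4^4\prec\Lambda^2/n^3,\quad\|u''\|\lesssim\tau_0.\tag{3.9}$$

Choose $b$ in (3.4) within a factor 2 of $n^{\eta/2}\Lambda/n$. Since $|w|\le b$,
$$\|\psi_b\|\prec bn^{-1/2}.\tag{3.10}$$
We shall show that $Z=\langle\psi_b,\hat f-f\rangle$ is close to a positive multiple of $n^{-2}$, whatever $f$ may be. By (3.1),
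$$Z=\int wJ+n^{-1}Z_0,\qquad Z_0=\int(B^+*\nu-B*f)\,d\mu_2,$$
$$J=(A_2*\mu_2)(A_3^+*\nu-A_3*f)-(A_3*\mu_2)(A_2^+*\nu-A_2*f).$$

*Step 2. The truncation in $w$ is rarely active.* Let $y=A_1*\mu_1$ and $m=\min(1,y^2/b^2)$. Then $\|y\|\prec n^{-1/2}$, and $\|m\|_4^4\le\|y\|^2/b^2\prec n^{1-\eta}/\Lambda^2$. By (3.9) and Hölder's inequality,
$$\|m\,(A*f)\|\prec n^{-1/2-\eta/4}\tag{3.11}$$
for every band filter $A$. The same holds with $y$ replaced by $y^-=y-A_1(\cdot-X_1)/n_1$, where $X_1$ belongs to the first block.

*Step 3. The mean of $Z$.* The conditional expectation of $J$ given the first block is
$$\frac1nB_0*f+\frac{n_1}n\big[(A_2*f)(A_3^+*\nu_1)-(A_3*f)(A_2^+*\nu_1)\big]+\frac1n\big[(A_3*f)(A_2^+*f)-(A_2*f)(A_3^+*f)\big].$$
We multiply by $w$, integrate, and take expectations term by term. The last term contributes $O_\prec(bn^{-2})=o(n^{-2})$. Since $|w-y|\le m|y|$, (3.11) shows that the first contributes
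$$n^{-1}\langle A_1*f,B_0*f\rangle+o(n^{-2}).$$

For the middle term, Taylor's formula gives
$$w=b\tanh(y^-/b)+\operatorname{sech}^2(y^-/b)\,\frac{A_1(\cdot-X_1)}{n_1}+O\Big(\frac{A_1(\cdot-X_1)^2}{bn^2}\Big).$$
The first block is exchangeable and $y^-$ is independent of $X_1$. Therefore, pointwise,
$$\frac{n_1}nE[w\,(A_3^+*\nu_1)]=\frac1nE[\operatorname{sech}^2(y^-/b)]\,\big\{(A_1A_3^+)*f-(A_1*f)(A_3^+*f)\big\}+O\Big(\frac F{bn^2}\Big).$$
Integrate against $A_2*f$. The remainder contributes $O_\prec(n^{-1/2}Q^{1/2}/(bn^2))=O_\prec(n^{-2-\eta/2})$. The triple product contributes $O_\prec(Mn^{-2})$. As $1-\operatorname{sech}^2t\le\min(1,t^2)$, (3.11) lets us replace $\operatorname{sech}^2$ by 1 at a cost $O_\prec(n^{-2-\eta/4})$. What is left is $n^{-1}\langle A_2*f,(A_1A_3^+)*f\rangle$. The same calculation applies with 2 and 3 interchanged. By the definition of $B$,
$$E\int wJ=n^{-1}\langle B*f,f\rangle+o(n^{-2}).$$

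On the other hand,
$$EZ_0=n^{-1}\big[B^+(0)-\langle B^+*f,f\rangle\big]-\langle B*f,f\rangle,$$
and $|\langle B^+*f,f\rangle|\lesssim M$. The unknown quadratic form cancels, leaving
$$EZ=(\kappa+o(1))\,n^{-2},\qquad\kappa=B^+(0).$$
Write $\omega_3=-\omega_1-\omega_2$ and $\beta_k=\beta(\omega_k)$. Then
$$\kappa=(2\pi)^{-2d}\iint\tilde A_1(\omega_1)\tilde A_2(\omega_2)\tilde A_3(\omega_3)\big[\beta_1(\beta_3-\beta_2)+\beta_2\beta_3-\beta_3\beta_2\big]\,d\omega_1d\omega_2 .$$
This is positive, because $\beta$ is positive and strictly decreasing in $|\omega|$, and the three shells contain triples with sum zero.

*Step 4. The fluctuation of $Z$.* The product $(A_2*f)(A_3*f)$ cancels in $J$. Every remaining product contains a factor $A*\nu$ or $A*\nu_2$. By Lemma 1 and (3.9),
$$\|J\|\prec\Lambda n^{-3/2}+\varepsilon\tau_0 .$$
Also $Z_0=\int(A_0*\mu_2)(B^+*\nu-B*f)$, where $A_0$ is a band filter with $\tilde A_0=1$ on the support of $\tilde B$. Let $\Sigma$ be the sum of the absolute values of the six factors that appear in $J$ and $Z_0$, so that $\|\Sigma\|\prec n^{-1/2}$.

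Replacing $X_i$ changes $w$, and each of these factors, by $O(\vartheta_i/n)$. Since $|w|\le b$ and $1/n\le b$,
$$|Z-Z^{(i)}|\lesssim\frac1n\int\vartheta_i\,(|J|+b\Sigma)+\frac b{n^2}.$$
For every $v$ we have $\sum_i(\int\vartheta_iv)^2\lesssim\int v^2\sum_i\vartheta_i\prec nM\|v\|^2$. Hence (2.1), (3.8) and $\Lambda\le n^{1/5}$ give
$$Z-EZ\prec\varepsilon(bn^{-1/2}+\varepsilon\tau_0)\lesssim n^{-2-\eta}.$$

*Step 5. Conclusion.* With $g$ as in (3.6), the constraint (3.4) gives $\langle\psi_b,g-f\rangle\prec\varepsilon bn^{-1/2}\lesssim n^{-2-\eta}$. So, w.h.p.,
$$\tau\|\psi_b\|\ge\langle\psi_b,\hat f-g\rangle\ge\kappa n^{-2}/2 .$$
By (3.10), $n^{-1/2-\eta/2}/\Lambda\prec\tau$, which proves the lemma. ∎

### 3.4. The upper bound.

**Theorem 1.** Fix $d$ and $\alpha$. For all $\eta,q>0$ there is an $n_0$ with the following property. For $n\ge n_0$ and every square integrable density $f$, with probability at least $1-n^{-q}$, and simultaneously for all $H\in\mathcal H_n$,
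$$L(f^*)\le L(\hat f_H)+n^{-d/4+\eta}\,V_H\qquad\text{if }d=1,2,$$
$$L(f^*)\le L(\hat f_H)-n^{-2/(d+2)-\eta}\,V_H\qquad\text{if }d\ge3 .$$

Proof: By (2.5) it suffices to treat $H\in\mathcal N$. Take $H$ to be the identity, so that $V_H=1/n$, and use (3.5).

If $p\ge n^{-d'/4+\eta}$, Lemma 4 shows that the term $O_\prec(\varepsilon^2)$ is at most $\tau^2/10$ w.h.p. Otherwise $\varepsilon^2\lesssim n^{-1-d'/4+\eta}$. This settles $d\le2$.

For $d\ge3$, Lemma 5 gives $\tau^2\ge n^{-1-2/(d+2)-2\eta}\ge n^{-7/5-2\eta}$ w.h.p. In the second case $\varepsilon^2\lesssim n^{-7/4+\eta}$, so in both cases $L(f^*)\le L(\hat f)-\tau^2/10$ w.h.p. Since $\eta$ is arbitrarily small, the theorem follows. ∎

## 4. A Genuine Prior, and the Lower Bounds.

### 4.1. The prior.

Only scalar bandwidths $h\in[1/2,2]$ are needed here. In this section $K_h$ and $\hat f_h$ correspond to covariance $h^2$ times the identity, and $L(h)=L(\hat f_h)$. Put
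$$\Lambda=n^{1/4}(\log n)^{-1/8}\quad(d\le2),\qquad\Lambda=n^{1/(d+2)}\quad(d\ge3).$$
Let $\zeta$ be the centered stationary Gaussian field whose covariance function has transform
$$\frac{a}{n(1-a+\Lambda^{-2})}.$$
Then $E|\nabla\zeta|^2\lesssim1/n$, and $\operatorname{Var}\zeta$ has order $\Lambda/n$, $(\log n)/n$ or $1/n$ according as $d=1$, $d=2$ or $d\ge3$. Thus $\gamma=\Lambda^d\operatorname{Var}\zeta$ satisfies $\Lambda^d/n\lesssim\gamma\le n^{-c}$.

Let $y(x)=(1-|x|^2/\Lambda^2)_+$, and let $f_0=c_d\Lambda^{-d}y^4$ be normalized to be a density. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Define
$$s=f_0^{1/2}\,\chi(y/\gamma^{1/5}),\qquad f=(1-\langle s,\zeta\rangle)f_0+s\zeta.\tag{4.1}$$
The derivatives of $s$ of order $k\le2$ are $O(\Lambda^{-d/2-k})$, and the set where $s^2\ne f_0$ has $f_0$-probability $O(\gamma)$.

Put $\zeta^*=\sup_{|x|\le\Lambda}|\zeta(x)|$, $z_0=\Lambda^{-d/2}\gamma^{0.45}$ and $\Theta=\min(1,(2-\zeta^*/z_0)_+)$. The level $z_0$ is $\gamma^{-0.05}$ standard deviations, so Sobolev's inequality on unit cubes gives $\zeta^*\le z_0/2$ w.h.p.

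Our prior is the law of $\zeta$ reweighted by $\Theta^2/E\Theta^2$. This weight is at most 2. Where $\Theta>0$ we have $f=(1+o(1))f_0$ uniformly and $\int f=1$, so $f$ is a true density. From now on, probabilities and expectations refer to the joint law of $\zeta$ and the sample $X$.

**Lemma 6.** Every estimate $g$ satisfies $EL(g)\ge EL(1)-CG$, where
$$G=\Lambda^{-d-4}+(\Lambda^{-2}+\gamma)/n .$$
Moreover, $N=\|f-K*f\|+\|K_{1/4}*\nu\|$ satisfies $EN^k\le C_kn^{-k/2}$ for every $k$.

Proof: The first claim amounts to $E\|E[\hat f-f\mid X]\|^2\lesssim G$. We integrate by parts in the prior, as in the van Trees inequality [10]. Let
$$\Gamma=s\,\big((1+\Lambda^{-2})\zeta-K*\zeta\big)$$
and fix a point $z$. Under the Gaussian law, the covariance of $\Gamma(z)$ with $\zeta(x)$ is $s(z)K(x-z)/n$. Let $\partial$ denote differentiation with respect to $\zeta$ in the direction of this function of $x$. Then
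$$n\,\partial f(x)=s(z)s(x)K(x-z)-s(z)(K*s)(z)f_0(x),\qquad\int\partial f=0 .$$
Gaussian integration by parts against $\Theta^2\prod_if(X_i)$ gives
$$E\Big[\Gamma(z)-n\int\frac{\partial f}f\,d\nu-2\frac{\partial\Theta}\Theta\ \Big|\ X\Big]=0 .$$
Since $\hat f-f=K*\nu-D$, the error $(\hat f-f)(z)$ has the same conditional mean as
$$\int\Big(K(\cdot-z)-\frac{n\,\partial f}f\Big)d\nu+(\Gamma-D)(z)-2\frac{\partial\Theta}\Theta.\tag{4.2}$$
We bound the mean square of each term, integrated over $z$.

In the first term we may subtract the constant $s(z)(K*s)(z)$ from the integrand. Its contribution is then at most $C/n$ times
$$\iint K(x-z)^2\,\frac{(f_0(x)-s(z)s(x))^2}{f_0(x)}\,dx\,dz+E\int\frac{(f-f_0)^2}{f_0},$$
with $x$ restricted to $|x|<\Lambda$. The double integral is $O(\gamma+\Lambda^{-2})$, by the properties of $s$. The other term is at most $E\int_{|x|<\Lambda}\zeta^2\lesssim\gamma$.

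The second term of (4.2) equals
$$\int K(x-z)(s(x)-s(z))(\zeta(x)-\zeta(z))\,dx+\big[\zeta\,(\Lambda^{-2}s+K*s-s)-(1-\langle s,\zeta\rangle)(f_0-K*f_0)\big](z).$$
Its three parts contribute $O(\Lambda^{-2}/n)$, $O(\Lambda^{-4}\operatorname{Var}\zeta)$ and $O(\Lambda^{-d-4})$, each of which is $O(G)$.

In the third term, the factor $\Theta^{-2}$ is cancelled by the prior weight. Also $|\partial\Theta|\lesssim s(z)/(nz_0)$, and $\partial\Theta=0$ when $\zeta^*<z_0$. So this term contributes less than any power of $1/n$.

Finally, under the Gaussian law $E\|\Gamma\|^2\lesssim1/n$, and so $E\|D\|^2\lesssim1/n$. As $D$ is affine in $\zeta$, its higher moments follow from the equivalence of Gaussian moments. Those of $\|K_{1/4}*\nu\|$ follow from the moment inequality in Section 2.1. ∎

### 4.2. The lower bounds.

**Theorem 2.** Fix $d$, $\alpha$ and $q\ge2$. For all large $n$,
$$r_n\ge n^{-d/4}\quad\text{if }d=1,2,\qquad r_n\ge-Cn^{-2/(d+2)}\quad\text{if }d\ge3 .$$

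Proof: Suppose that $g$ satisfies (1.2). The densities in our prior have norm at most 1, so we may project $g$ on the unit ball. All losses are then bounded. For $d\ge3$, take expectations in (1.2) at $h=1$. Lemma 6 gives $r/n\ge-CG-Cn^{-2}$, and $G\lesssim n^{-1-2/(d+2)}$.

Let $d\le2$ and $r=n^{-d/4}$. We derive a contradiction from the weaker assumption that, under the joint law,
$$P\Big\{L(g)>\min_{1/2\le h\le2}L(h)+\rho\Big\}\le2n^{-2},\qquad\rho=4n^{-1-d/4}.\tag{4.3}$$
The idea is to hold the data fixed and move $f$ in two opposite directions. One favors a larger bandwidth and the other a smaller one, and $g$ cannot serve both.

Put $\delta=\Lambda^{-d/2}(\log n)^{1/4}$. Our choice of $\Lambda$ gives $G+\rho\lesssim\delta^2/n$. The variable $Y=L(1)-L(g)+\rho$ is bounded, and is nonnegative outside the event in (4.3). So Lemma 6 gives
$$EY_+\lesssim\delta^2/n.\tag{4.4}$$

Let $W=(K_{1+\delta}-K_{1-\delta})/\delta$ and $u=W*\mu$. For $h\in[1/2,2]$, the function $1-a(h\omega)$ and its first two $h$-derivatives are $O(1-a(\omega))$. The function $a(h\omega)$ and its first two $h$-derivatives are $O(a(\omega/4))$. Thus $\hat f_h-f$ and its first two $h$-derivatives have norm $O(N)$, and
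$$\|u\|\lesssim N,\qquad|L(1+\delta)+L(1-\delta)-2L(1)|\lesssim\delta^2N^2.\tag{4.5}$$

Let $S=\Lambda^d\langle su,K*(su)\rangle=\Lambda^d\|K_{1/\sqrt2}*(su)\|^2$, so that $S\lesssim N^2$. Keeping only the variance,
$$E[S\mid f]\ge\frac{\Lambda^d}n\Big(E_f\|K_{1/\sqrt2}*(sW(\cdot-X_1))\|^2-\|s\,(W*f)\|^2\Big)\gtrsim\frac1n .$$
Indeed, $\Lambda^{d/2}s$ is bounded below on $|x|\le\Lambda/2$ and has gradient $O(1/\Lambda)$, while $\|W*f\|^2\lesssim\Lambda^{-d}$. By the Paley–Zygmund inequality, $P(S\ge c/n)\ge c_0>0$.

For a large constant $C_1$ define
$$k=C_1\delta\Lambda^d\,K*(su),\qquad\Delta=sk-\langle s,k\rangle f_0 .$$
Both depend only on the data, and replacing $\zeta$ by $\zeta\pm k$ replaces $f$ by $f\pm\Delta$. The Cameron–Martin norm of $k$ satisfies
$$\|k\|_{CM}^2\lesssim n\int|\tilde k|^2/a\lesssim C_1^2\,nN^2\sqrt{\log n}.\tag{4.6}$$
Let
$$R_\pm=\frac{\Theta(\zeta\pm k)^2}{\Theta(\zeta)^2}\prod_i\Big(1\pm\frac{\Delta(X_i)}{f(X_i)}\Big)\exp\big(\mp\langle k,\zeta\rangle_{CM}-\tfrac12\|k\|_{CM}^2\big).$$
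The Cameron–Martin formula, applied with the data fixed, shows that for every event $\mathcal A$
$$E\big[R_\pm\,1_{\mathcal A}(\zeta\pm k,X)\big]\le P(\mathcal A).\tag{4.7}$$
In particular $ER_\pm\le1$.

Let $\mathcal E$ be the event on which
$$S\ge c/n,\qquad N^2\le C/n,\qquad Y\le C\delta^2/n,\qquad R_\pm\le C,\qquad\zeta^*\le z_0/2,$$
$$\sup_z\sum_{i:\,s(X_i)>0}\frac{K(X_i-z)}{f_0(X_i)}\le Cn.\tag{4.8}$$
Condition (4.8) holds w.h.p. To see this, apply Bernstein's inequality to the sum of $1/f_0(X_i)$ over the observations in a unit cube with $s(X_i)>0$. The mean is $O(n)$, and each term is $O(\Lambda^d\gamma^{-4/5})=O(n^{1-c})$. By Markov's inequality and (4.4), $P(\mathcal E)\ge c_0/2$ for a constant $C$ that does not depend on $C_1$.

On $\mathcal E$ we have $\|k\|+\|k\|_\infty\lesssim C_1\delta\Lambda^{d/2}n^{-1/2}=o(z_0)$. So $\Theta(\zeta\pm k)=1$ and $\Delta/f=o(1)$. From $(K*(su))^2\le K*(su)^2$ and (4.8),
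$$\sum_i\frac{\Delta(X_i)^2}{f(X_i)^2}\lesssim\sum_{i:\,s(X_i)>0}\frac{k(X_i)^2}{f_0(X_i)}+n\|k\|^2\lesssim C_1^2\sqrt{\log n}.$$
With (4.6) this gives $R_+R_-\ge\exp(-O(\sqrt{\log n}))$. Each factor is at most $C$, so each is at least $n^{-o(1)}$.

Apply (4.7) to the event in (4.3). The probability that $\mathcal E$ occurs and $g$ fails at $f+\Delta$ or at $f-\Delta$ is at most $n^{-2+o(1)}$. Hence there is an outcome in $\mathcal E$ at which, for both signs,
$$\|g-(f\pm\Delta)\|^2\le\|\hat f_{1\pm\delta}-(f\pm\Delta)\|^2+\rho .$$
Add these two inequalities. The terms $\langle g,\Delta\rangle$ cancel, and by (4.5)
$$\delta\langle u,\Delta\rangle\le Y+\tfrac12\big[L(1+\delta)+L(1-\delta)-2L(1)\big]\le C'\delta^2/n,\tag{4.9}$$
where $C'$ does not depend on $C_1$.

But $\langle u,\Delta\rangle=C_1\delta S-\langle s,k\rangle\langle u,f_0\rangle$. Since $W$ is even with integral zero, $|\langle u,f_0\rangle|\le\|W*f_0\|_\infty\lesssim\Lambda^{-d-2}$. The product term is therefore $O(C_1\delta\Lambda^{-d/2-2}n^{-1/2})=o(\delta/n)$. The left side of (4.9) is thus at least $(cC_1-o(1))\delta^2/n$, which is a contradiction when $C_1$ is large. ∎

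Theorems 1 and 2 prove (1.3). We now return to the ratio (1.1).

**Corollary.** Take the minimum in (1.1) over $\mathcal H_n$, and fix $q\ge2$. Call a bound *guaranteed* if it holds with probability at least $1-n^{-q}$ at every square integrable density. For $d=1,2$, the infimum of the upper bounds on $I(g)$ that an estimate $g$ can guarantee is $1+n^{-d/4+o(1)}$. For $d\ge3$ and large $n$, the bound $I(f^*)<1$ is guaranteed.

Proof: Apply Lemma 2 and (2.4) with $H=H'$ the identity, $W=K*K$ and $W_0=K$. They give $L(\hat f)\ge\|K*(\hat f-f)\|^2\gtrsim1/n$ w.h.p. By (2.5), $L(\hat f_H)\gtrsim V_H$ for all $H\in\mathcal H_n$ w.h.p., and Theorem 1 gives the upper bounds.

Under our prior, $L(1)\lesssim N^2\prec1/n$. So for $d\le2$ a guaranteed bound $1+n^{-d/4-\eta}$ would imply (4.3), which is impossible. ∎

## 5. Further Work.

The results are proved for the Gaussian kernel on $\mathbb R^d$. It remains to find the exponents for kernels of higher order, and for the periodic spline estimate of [19]. The factors $n^{o(1)}$ in (1.3) are also undetermined.

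The plane is a borderline case, since there the cost and the gains have the same order. Theorem 2 shows that the price is positive at confidence $1-n^{-q}$. It does not decide the sign when losses are compared only in expectation, and we expect that question to turn on constants.

Finally, $f^*$ is not a practical procedure. Its confidence set has very many constraints, and we have no useful bound on $n_0$. The test $\psi_b$ itself needs only a few convolutions. A Monte Carlo study could show whether a correction along this one direction improves a cross-validated estimate at moderate sample sizes.

## References

1. Bellec, P. C. (2018), Optimal bounds for aggregation of affine estimators, Ann. Statist. 46, 30-59.

2. Bellec, P. C. and Yang, D. (2019), The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers, arXiv:1905.12517.

3. Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005), Moment inequalities for functions of independent random variables, Ann. Probab. 33, 514-560.

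4. Bowman, A. W. (1984), An alternative method of cross-validation for the smoothing of density estimates, Biometrika 71, 353-360.

5. Brown, L. D. and Farrell, R. H. (1985), All admissible linear estimators of a multivariate Poisson mean, Ann. Statist. 13, 282-294.

6. Cline, D. B. H. (1988), Admissible kernel estimators of a multivariate density, Ann. Statist. 16, 1421-1427.

7. Dai, D., Rigollet, P. and Zhang, T. (2012), Deviation optimal learning using greedy Q-aggregation, Ann. Statist. 40, 1878-1905.

8. Erdős, L., Knowles, A. and Yau, H.-T. (2013), Averaging fluctuations in resolvents of random band matrices, Ann. Henri Poincaré 14, 1837-1926.

9. Esseen, C. G. (1968), On the concentration function of a sum of independent random variables, Z. Wahrsch. Verw. Gebiete 9, 290-308.

10. Gill, R. D. and Levit, B. Y. (1995), Applications of the van Trees inequality: a Bayesian Cramér-Rao bound, Bernoulli 1, 59-79.

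11. Goldenshluger, A. and Lepski, O. (2011), Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality, Ann. Statist. 39, 1608-1632.

12. Hall, P. and Johnstone, I. (1992), Empirical functionals and efficient smoothing parameter selection, J. Roy. Statist. Soc. B 54, 475-530.

13. Hall, P. and Marron, J. S. (1987), On the amount of noise inherent in bandwidth selection for a kernel density estimator, Ann. Statist. 15, 163-181.

14. Lacour, C., Massart, P. and Rivoirard, V. (2017), Estimator selection: a new method with applications to kernel density estimation, Sankhya A 79, 298-335.

15. Nemirovski, A. (2000), Topics in non-parametric statistics, in Lecture Notes in Mathematics 1738, Springer.

16. Rigollet, P. and Tsybakov, A. B. (2007), Linear and convex aggregation of density estimators, Math. Methods Statist. 16, 260-280.

17. Rudemo, M. (1982), Empirical choice of histograms and kernel density estimators, Scand. J. Statist. 9, 65-78.

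18. Stone, C. J. (1984), An asymptotically optimal window selection rule for kernel density estimates, Ann. Statist. 12, 1285-1297.

19. Wahba, G. (1976), Optimal smoothing of density estimates, Technical Report No. 469, Department of Statistics, University of Wisconsin-Madison.

20. West, M. (1991), Kernel density estimation and marginalization consistency, Biometrika 78, 421-425.

21. Whittle, P. (1958), On the smoothing of probability density functions, J. Roy. Statist. Soc. B 20, 334-343.
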